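# WHICH CONVEX PROGRAMS ARE LINEAR PROGRAMS WITH DYNAMICS?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which convex bodies in $R^d$, $d\ge3$, are exact projections of the feasible set of a linear program posed on the attainability set of a linear control system. We consider positively curved bodies with support function of class $C^s$. If $s>(d+2)/2$, every such body is obtained with a scalar control $0\le u(t)\le1$ and continuous coefficients. If $s>(d+3)/2$, then $d+1$ states and one terminal inequality suffice, so the body is a hyperplane section of a zonoid in $R^{d+1}$. If $2\le s\le(d+1)/2$, a generic body is not obtained with any finite number of states and any compact convex semialgebraic set of control values. For odd $d$ this determines the least sufficient integer smoothness.

**Key words:** Terminal control, Attainability set, Extended formulation, Zonoid, Metric entropy.

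## Introduction

Antipin and Khoroshilova [1] proposed to enlarge the linear programming model by posing it on the attainability set of a linear control system. They studied duality and a saddle-point method for this problem. We ask how much larger the model has become. A static linear program describes only polyhedra. Which convex sets does a linear program with dynamics describe exactly?

The answer depends on the constraint on controls. In [1] it is written as a ball in $L_2$, but it is also read pointwise in time, in particular in the maximum principle. For the ball, the only bodies with infinitely smooth support function that occur are ellipsoids (Section 1). For a pointwise constraint we show that all positively curved bodies in $R^d$ with about $d/2$ derivatives occur. We locate the required smoothness to within half a derivative (Theorems 2 and 3). With a further half derivative, one additional state and one terminal constraint are enough (Theorem 1).

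For $0\le u\le1$ the attainability sets are zonoids [2]. They are centrally symmetric, and for $d\ge3$ they are special even among symmetric bodies. Their hyperplane sections have been studied as zonoid trimmed regions [3], metronoids [4] and average quantile sets [5]. Huang and Slomka [4] considered it plausible that every convex body is the metronoid of a finite measure. Theorem 1 confirms this for sufficiently smooth positively curved bodies. Theorem 3 excludes much more general representations of less smooth bodies.

The analogous question for semidefinite programming was treated by Helton and Nie [6] and by Scheiderer [7]. Only semialgebraic sets can occur there.

The proofs use several known ideas.

- The Fourier representation by ridge functions comes from Barron [8] and Breiman [9].
- The multiscale functions of one variable in Section 4 are in the spirit of Kolmogorov's superposition theorem [10].
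- Proving non-representability by comparing entropies is the method of Vitushkin and Kolmogorov; see [11].
- Stratified sampling of zonoids is due to Bourgain and Lindenstrauss [12]; see also [13]. A direct count based on those approximation theorems reaches only $s\le(d-1)/2$. We gain one derivative by approximating the dual function only near its minimizers.

## 1. Problem statement

We normalize the time interval to $[0,1]$ and consider the problem of [1]:

$$\frac{d}{dt}x(t)=D(t)x(t)+B(t)u(t),\quad x(0)=x_0,\quad u(\cdot)\in U,\tag{1.1}$$

$$x_1^*\in\operatorname{Argmin}\{\langle\varphi_1,x_1\rangle\mid A_1x_1\le a_1,\ x_1\in X_1\}.\tag{1.2}$$

The matrices $D(t)$, $B(t)$ are continuous, and $X_1\subset R^n$ is the set of all right ends $x(1)$. Put $\Pi=\{x\mid A_1x\le a_1\}$, and let $h_K$ denote the support function of a set $K$.

We say that the problem *represents* $K\subset R^d$ if

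$$K=P(X_1\cap\Pi)\tag{1.3}$$

for a linear map $P:R^n\to R^d$. Then, for every $y$, maximizing $\langle y,\cdot\rangle$ over $K$ is the problem (1.1), (1.2) with $\varphi_1=-P^Ty$.

For $s\ge2$, let $\mathcal K^s$ be the class of convex bodies in $R^d$ such that $h_K\in C^s(S^{d-1})$ and $\nabla^2h_K(y)$ is positive definite on $y^\perp$ for all $y\ne0$. For non-integer $s$, $C^s$ is the Hölder space. We regard $\mathcal K^s$ as an open subset of $C^s(S^{d-1})$.

Suppose first that $U$ is a ball in $L_2$, $d\ge2$, and $K$ is a represented body with $h_K\in C^\infty(S^{d-1})$. The set $X_1$ is an ellipsoid, possibly degenerate. For each $y$ we have $h_K(y)=h_{P(X_1\cap E)}(y)$, where $E$ is the affine hull of the smallest face of $\Pi$ containing a maximizer. There are finitely many faces, so an identity $(h_K(y)-\langle c,y\rangle)^2=\langle Wy,y\rangle$ holds on some open set. A $C^\infty$ semialgebraic function is analytic [14, Sec. 8.1]. Hence the identity holds everywhere, and $K$ is an ellipsoid.

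From now on
$$U=\{u(\cdot)\mid u(t)\in V\text{ for almost all }t\},$$
where $V\subset R^r$ is compact and convex. Our constructions use only the *elementary system*

$$\frac{d}{dt}x(t)=b(t)u(t),\quad 0\le u(t)\le1,\quad b(\cdot)\text{ continuous}.\tag{1.4}$$

The same attainability set can be obtained with any prescribed $D(t)$, by multiplying $b(t)$ and $x_0$ by the appropriate transition matrices.

The sets represented by elementary systems include points and segments. They are closed under linear maps and under intersection with polyhedra. They are also closed under Cartesian products: change time so that each $b$ vanishes at the ends of its interval, and run the systems one after another. Hence they are closed under affine maps, finite Minkowski sums and finite intersections.

Throughout, $\nu=d-1$ and $\delta_k=4^{-k}$. The letters $C,c$ denote positive constants that may change from line to line. We use the standard Littlewood–Paley decomposition of a function $f\in C^s$, on $R^\nu$ or on the sphere:

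$$f=\sum_{k\ge1}f_k,\qquad \|f_k\|_{C^l}\le C_l\,\delta_k^{s-l}\|f\|_{C^s},\quad l=0,1,2,\dots\tag{1.5}$$

## 2. Support functions of attainability sets

Let $N\ge2$. Call a function $F$ on $R^N$ a *mixture* if for every $R>0$

$$F(z)=\text{affine function}+\int(\langle\omega,z\rangle-\tau)_+\,d\mu(\omega,\tau),\qquad|z|\le R,\tag{2.1}$$

where $\mu$ is a finite nonnegative measure on $S^{N-1}\times[0,R]$. Call $F$ a *strict mixture* if $F-\eta|z|^2$ is a mixture for some $\eta>0$.

For a $C^2$ function of one variable and $|x|\le R$,

$$g(x)=g(0)+g'(0)x+\int_0^R\big[(x-\tau)_+g''(\tau)+(-x-\tau)_+g''(-\tau)\big]d\tau.\tag{2.2}$$

Thus finite sums of convex $C^2$ ridge functions $g(\langle\xi,z\rangle)$ are mixtures. These include all nonnegative quadratic forms. The function $|z|^2$ corresponds to a multiple of the uniform probability measure $\mu_0$ on $S^{N-1}\times[0,R]$.

**Lemma 1.** *Let $F\in C^1(R^N)$ be a strict mixture and $R>0$. There is an elementary system in $R^{N+1}$, with $b_{N+1}(t)\le0$, such that for $|z|<R$*

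$$h_{X_1}(z,1)=F(z),\qquad\big(\nabla F(z),\,F(z)-\langle z,\nabla F(z)\rangle\big)\in X_1.\tag{2.3}$$

P r o o f. We may take $\mu\ge c\mu_0$ in (2.1). There is a continuous surjection $\gamma:[0,1]\to S^{N-1}\times[0,R]$ carrying Lebesgue measure to $\mu_0$. To obtain it, compose the measure-preserving Peano–Hilbert curve onto $[0,1]^N$ with spherical coordinates, each reparametrized by its distribution function.

Lift $\mu-c\mu_0$ to $[0,1]$ by the Borel map $a\mapsto\min\gamma^{-1}(a)$, and add $c$ times Lebesgue measure. The resulting measure has image $\mu$ under $\gamma$ and charges every interval. After normalization, its quantile function $T$ is therefore continuous.

Put $(\omega(t),\tau(t))=\gamma(T(t))$ and $b(t)=\|\mu\|(\omega(t),-\tau(t))$. Then
$$h_{X_1}(z,1)=\langle x_0,(z,1)\rangle+\int(\langle\omega,z\rangle-\tau)_+\,d\mu.$$
Choose $x_0$ to match the affine term in (2.1). By homogeneity, the point in (2.3) is $\nabla h_{X_1}(z,1)$, so it lies in $X_1$. □

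For a real function $\Phi\in C_c^\infty(R^N)$ put

$$\rho_\Phi(\omega,\tau)=-(2\pi)^{-N}\operatorname{Re}\int_0^\infty\hat\Phi(r\omega)e^{ir\tau}r^{N+1}dr,\qquad[\Phi]=\int_{S^{N-1}}\sup_\tau|\rho_\Phi(\omega,\tau)|\,d\omega.$$

The Cauchy–Schwarz inequality bounds this quantity by a Sobolev norm:

$$[\Phi]\le\int|\xi|^2|\hat\Phi(\xi)|\,d\xi\le C_\sigma\|\Phi\|_{H^\sigma},\qquad\sigma>N/2+2.\tag{2.4}$$

**Lemma 2.** *Let $\Phi=\sum\Phi_k$ converge in $C^1$, where $\Phi_k\in C_c^\infty(R^N)$ and $\sum[\Phi_k]\le\eta$, $\eta>0$. Then $\eta|z|^2+\Phi$ is a strict mixture.*

P r o o f. Fourier inversion in polar coordinates gives $\Phi_k(z)=\int g_k(\omega,\langle\omega,z\rangle)d\omega$ with $\partial_\tau^2g_k=\rho_{\Phi_k}$. By (2.2), $\Phi$ has the form (2.1) with the signed density
$$\sum_k\big(\rho_{\Phi_k}(\omega,\tau)+\rho_{\Phi_k}(-\omega,-\tau)\big).$$
The absolute value of this density is bounded by an even function $\kappa(\omega)$ with $\int\kappa\,d\omega\le2\eta$.

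Adding $\kappa(\omega)$ makes the density nonnegative. It adds to $\Phi$ the quadratic form
$$W(z)=\tfrac14\int\kappa(\omega)\langle\omega,z\rangle^2d\omega\le\tfrac\eta2|z|^2.$$
So both $\Phi+W$ and $\frac\eta2|z|^2-W$ are mixtures, and their sum is $\Phi+\frac\eta2|z|^2$. □

## 3. One terminal constraint

**Theorem 1.** *Let $d\ge2$, $s>(d+3)/2$ and $K\in\mathcal K^s$. There is an elementary system in $R^{d+1}$, with $b_{d+1}(t)\le0$, such that*
$$X_1\cap\{x_{d+1}=0\}=K\times\{0\},\qquad P(X_1\cap\{x_{d+1}\ge0\})=K,$$
*where $P$ deletes the last coordinate.*

The last state can be read as a resource, which the control spends and must not overdraw.

P r o o f. We may assume $0\in\operatorname{int}K$. Write $h=h_K$. We construct a strict mixture that is tangent to $h$ along a hypersurface surrounding the origin.

1\. *The hypersurface.* Decompose $h=\sum f_j$ as in (1.5), extend each $f_j$ homogeneously of degree one, and put $h_k=\sum_{j\le k}f_j$. Then $h_k\to h$ in $C^2(S^{d-1})$. Define
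$$H(w)=\tfrac12\Big(h_k(w)+\sqrt{h_k(w)^2-4\eta|w|^2}\Big),\qquad\Gamma=\{H=1\}.$$
Fix a sufficiently small $\eta>0$. For all large $k$, the function $H$ is $C^2$-close to $h$ on the sphere. It is therefore the support function of a smooth positively curved body $K'$. The hypersurface $\Gamma$ lies in a fixed annulus, and

$$h_k(w)=1+\eta|w|^2,\qquad1-\eta|w|^2>0\qquad(w\in\Gamma).\tag{3.1}$$

On any fixed annulus, the derivatives of $h_k$ and $H$ of order $l\ge1$ are at most $C_l\delta_k^{1-l}$.

2\. *High frequencies.* Take $\chi\in C_c^\infty(-\frac12,\frac12)$ equal to $1$ near $0$. For $j>k$ put
$$\Phi_j=f_j\,\chi\big((H-1)/\delta_j\big).$$
Its derivatives of order $l$ are at most $C_l\delta_j^{s-l}$, and its support has volume at most $C\delta_j$. The constants do not depend on $k$. Interpolation between integer orders gives $\|\Phi_j\|_{H^\sigma}\le C\delta_j^{s+1/2-\sigma}$.

Choose $\sigma$ with $d/2+2<\sigma<s+1/2$. By (2.4) we can fix $k$ so large that $\sum_{j>k}[\Phi_j]\le\eta/2$. The series $\Phi=\sum_{j>k}\Phi_j$ converges in $C^2$. Since the $f_j$ are homogeneous,

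$$\Phi=\langle w,\nabla\Phi\rangle=h-h_k\quad\text{on }\Gamma.\tag{3.2}$$

3\. *The radial derivative.* For a smooth positive function $a$ on $\partial K'$, put
$$G_\lambda(w)=\lambda^{(d-3)/2}\int_{\partial K'}a(x)e^{\lambda(\langle x,w\rangle-1)}dx.$$
For $w\in\Gamma$, the phase $\langle x,w\rangle-1$ attains its maximum $0$ only at $x(w)=\nabla H(w)$. This maximum is nondegenerate, and $w\mapsto x(w)$ is a diffeomorphism of $\Gamma$ onto $\partial K'$.

By the Morse lemma with parameters, the phase equals $-|v|^2$ in local coordinates $v$ depending smoothly on $w$. Rescaling $v$ by $\sqrt\lambda$, we obtain
$$G_\lambda\to0,\qquad\langle w,\nabla G_\lambda\rangle\to c(w)a(x(w))\qquad(\lambda\to\infty)$$
in every $C^l(\Gamma)$. Here $c(w)$ is smooth, positive and independent of $a$. By (3.1) we can choose $a$ so that the second limit is $1-\eta|w|^2$.

Take $\lambda$ large and replace the integral by a fine Riemann sum $G$. Then $G$ is a finite sum of convex ridge functions, and
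$$e_0=-G|_\Gamma,\qquad e_1=\big(1-\eta|w|^2-\langle w,\nabla G\rangle\big)\big|_\Gamma$$
are as small as we wish in $C^{d+3}(\Gamma)$. Put
$$\Phi_0(w)=\chi(H-1)\big[e_0(w/H)+(H-1)e_1(w/H)\big].$$
On $\Gamma$ we have $\Phi_0=e_0$ and $\langle w,\nabla\Phi_0\rangle=e_1$. By (2.4) we can arrange that $[\Phi_0]\le\eta/2$.

4\. *The system.* By Lemma 2,
$$F=1+G+\eta|w|^2+\Phi_0+\Phi$$
is a strict mixture. From (3.1), (3.2) and step 3 we get $F=\langle w,\nabla F\rangle=h$ on $\Gamma$. Thus $F$ and $h$ have the same tangential and radial derivatives on $\Gamma$, so $\nabla F=\nabla h$ there.

Apply Lemma 1 on a ball containing $\Gamma$. It gives $(\nabla h(w),0)\in X_1$ for $w\in\Gamma$. These points fill $\partial K\times\{0\}$, so $K\times\{0\}\subset X_1$.

Conversely, let $(x,\xi)\in X_1$ with $\xi\ge0$. Then $\langle x,w\rangle\le F(w)=h(w)$ for all $w\in\Gamma$, so $x\in K$. □

**Remark 1.** The number $d+1$ cannot be reduced in general. If $n=d$ in (1.3), then $P$ is invertible. By strict convexity, each hyperplane bounding $P\Pi$ meets $K$ in at most one point. Hence $\partial K\subset\partial(PX_1)$, so $K=PX_1$. For an elementary system this set is centrally symmetric.

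**Remark 2.** Write $x_0=(x',\alpha)$. Then
$$K=\Big\{x'+\int\omega u\,d\mu\ \Big|\ 0\le u\le1,\ \int\tau u\,d\mu=\alpha\Big\}.$$
The constructed measure does not charge $\{\tau=0\}$, so $\alpha>0$. Hence $K$ is the metronoid, in the sense of [4], of the image of the finite measure $\tau\mu/\alpha$ under $(\omega,\tau)\mapsto x'+\alpha\omega/\tau$.

## 4. Several terminal constraints

Additional constraints save half a derivative. We cut a function into small pieces and give them random signs, which produces cancellation in $[\,\cdot\,]$. The optimal multipliers $q$ of the new constraints store these signs and undo them.

**Lemma 3.** *Let $\nu\ge2$ and $s>(\nu+3)/2$. There are $c_0,\varepsilon_0>0$ with the following property. If $\|f\|_{C^s(R^\nu)}\le\varepsilon_0$, then there are a strict mixture $F(y,q)$ of class $C^1$ and a continuous map $Q$ such that*
$$F(y,Q(y))=c_0|y|^2+f(y),\qquad\nabla_qF(y,Q(y))=0\qquad(y\in[-1,1]^\nu).$$

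P r o o f. 1\. *Decomposition.* Fix three smooth functions on $R$:

- $\zeta$ is supported in $[-\frac34,\frac34]$, and $\sum_{i\in Z}\zeta(\cdot-i)=1$;
- $\tilde\zeta$ is supported in $(-1,1)$, takes values in $[0,1]$, and equals $1$ on $[-\frac34,\frac34]$;
- $\chi$ is supported in $[-2,2]$, and $\chi(\tau)=\operatorname{sign}\tau$ for $\frac12\le|\tau|\le\frac32$.

By (1.5), on the cube $f$ is the sum of the pieces
$$f_{k,i}(y)=f_k(y)\prod_{j=1}^\nu\zeta(y_j/\delta_k-i_j),\qquad k\ge1,\quad i\in Z^\nu,\quad|i_j|\le1/\delta_k.$$
Split them into $2^\nu$ classes according to $i\bmod2$. We treat each class with its own variables $q\in R^\nu$ and add the resulting functions $F$ at the end. From now on, the parity of each $i_j$ is fixed, $z=(y,q)$ and $N=2\nu$.

2\. *Storing the signs.* Let $\alpha_k=\delta_k/k^2$. For signs $\epsilon_{k,j,l}=\pm1$, to be chosen later, put
$$Q_j(y_j)=\sum_{k\ge1}\alpha_k\sum_l\epsilon_{k,j,l}\,\tilde\zeta(y_j/\delta_k-l).$$
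Here $l$ runs over the admissible values of $i_j$, so the terms of the inner sum have disjoint supports. Thus $Q_j\in C^1$ and $|Q_j'|\le L$, with $L$ independent of the signs.

Let $Q_j^{<k}$ be the sum over the stages before $k$. Define
$$\Phi_{k,i}(z)=f_{k,i}(y)\prod_j\chi\Big(\frac{q_j-Q_j^{<k}(y_j)}{\alpha_k}\Big),\qquad\Phi_k=\sum_i\Big(\prod_j\epsilon_{k,j,i_j}\Big)\Phi_{k,i}.$$
The functions $\Phi_{k,i}$ depend only on the signs of earlier stages.

Let $q=Q(y)$ and $y\in\operatorname{supp}f_{k,i}$. Since $\sum_{l>k}\alpha_l\le\alpha_k/3$, the $j$-th argument of $\chi$ is within $1/3$ of $\epsilon_{k,j,i_j}$. Hence, for every choice of signs,

$$\Phi_k(y,Q(y))=\sum_if_{k,i}(y),\qquad\nabla_q\Phi_k(y,Q(y))=0.\tag{4.1}$$

3\. *One piece.* Fix the signs before stage $k$. Write $\delta=\delta_k$ and $z_i=(\delta i,Q^{<k}(\delta i))$. The derivatives of $Q_j^{<k}$ of order $l\ge1$ are at most $C_l\delta^{1-l}$. Therefore $z\mapsto\Phi_{k,i}(z_i+\delta z)$ is supported in a fixed ball and has $C^{N+4}$ norm at most $Ck^{2N+8}\delta^s\varepsilon_0$. In particular, $\sum\Phi_k$ converges in $C^2$.

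The Fourier transform of the rescaled function, with its derivatives up to order two, decays like $(1+|\xi|)^{-N-4}$. Integrate by parts twice in the definition of $\rho_i=\rho_{\Phi_{k,i}}$ and scale back. This gives

$$|\rho_i|+\delta|\partial_\tau\rho_i|\le C\Lambda\Big(1+\frac{|\tau-\langle\omega,z_i\rangle|}{\delta}\Big)^{-2},\qquad\Lambda=k^{2N+8}\delta^{s-2}\varepsilon_0.\tag{4.2}$$

4\. *Pieces near a hyperplane.* Let $n(\omega)=\max_\tau\#\{i:|\langle\omega,z_i\rangle-\tau|\le\delta\}$. We claim that

$$\int n(\omega)\,d\omega\le Ck\,\delta^{1-\nu}.\tag{4.3}$$

Write $\langle\omega,z_i\rangle=\sum_jv_j(i_j)$, where $v_j$ is the contribution of the coordinates $y_j,q_j$. Let $E_j(\omega)$ be the number of pairs $(l,l')$ with $|v_j(l)-v_j(l')|\le\delta$. A given pair is counted on a set of $\omega$ of measure at most $C/(1+|l-l'|)$. Hence $\int E_j\,d\omega\le Ck/\delta$.

Fix $\tau$ and $i_3,\dots,i_\nu$, and sort the values of $v_1$ and $v_2$ into intervals of length $\delta$. By the Cauchy–Schwarz inequality, at most $5\sqrt{E_1E_2}$ pairs $(i_1,i_2)$ satisfy $|\langle\omega,z_i\rangle-\tau|\le\delta$. Thus $n(\omega)\le C\delta^{2-\nu}(E_1+E_2)$, which proves (4.3).

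5\. *Choice of signs.* Choose the signs of stage $k$ independently and uniformly. Fix $\omega$, and put $\rho=\rho_{\Phi_k}(\omega,\cdot)$ and $S(\tau)=\sum_i\big(\rho_i^2+\delta^2(\partial_\tau\rho_i)^2\big)$. By (4.2),
$$S(\tau)\le C\Lambda^2n(\omega),\qquad\int S\,d\tau\le C\Lambda^2\delta^{1-\nu}.$$

Let $\beta\ge2$. Khintchine's inequality, applied in each of the $\nu$ indices together with Minkowski's inequality, gives $\mathbf E(|\rho|^\beta+|\delta\rho'|^\beta)\le C_\beta S^{\beta/2}$. We also have
$$\sup_\tau|\rho|^\beta\le\beta\delta^{-1}\int\big(|\rho|^\beta+|\delta\rho'|^\beta\big)d\tau.$$
It follows that $\mathbf E\sup_\tau|\rho|\le C_\beta\delta^{-\nu/\beta}\Lambda\,n(\omega)^{1/2}$.

Integrate over $\omega$ and use (4.3). Some choice of the signs of stage $k$ then gives
$$[\Phi_k]\le C_\beta\,\varepsilon_0\,k^{2N+9}\,\delta_k^{\,s-(\nu+3)/2-\nu/\beta}.$$
Fix $\beta$ so large that the exponent is positive, and choose the signs stage by stage. For small $\varepsilon_0$ we obtain $\sum_k[\Phi_k]\le1$.

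6\. *Making $Q$ optimal.* Put $M=L+1$. The maps $x\mapsto Mx\pm Q_j(x)$ are increasing diffeomorphisms of $R$. Define $G_j^\pm$, up to constants, by
$$(G_j^\pm)'\big(Mx\pm Q_j(x)\big)=Lx\mp Q_j(x).$$
The right-hand sides are nondecreasing, so the $G_j^\pm$ are convex and of class $C^2$. Put
$$F_0(y,q)=|y|^2+|q|^2+\sum_j\big[G_j^+(My_j+q_j)+G_j^-(My_j-q_j)\big].$$
At $q=Q(y)$ we have $\nabla_qF_0=0$ and $\nabla_yF_0=2(1+ML)y$. With a suitable choice of the constants, $F_0(y,Q(y))=(1+ML)|y|^2$.

By Lemma 2, $F_0+\sum\Phi_k$ is a strict mixture. Add these functions over the parity classes and use (4.1). This proves the lemma with $c_0=2^\nu(1+ML)$. □

**Theorem 2.** *Let $d\ge3$ and $s>(d+2)/2$. Every $K\in\mathcal K^s$ is represented by a terminal linear program for an elementary system. The numbers of states and constraints are finite and may depend on $K$.*

P r o o f. 1\. *Local representation.* Fix $v\in S^{d-1}$. Choose a basis $e_1,\dots,e_\nu$ of $v^\perp$ in which $\nabla^2h_K(v)$ has the matrix $2I$. Then
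$$h_K\Big(v+r\sum y_je_j\Big)=\text{affine function}+\frac{r^2}{c_0}\big(c_0|y|^2+f^{(r)}(y)\big).$$
Since $s>2$, we have $f^{(r)}\to0$ in $C^s([-2,2]^\nu)$ as $r\to0$. For small $r$, Lemma 3 applies to $f^{(r)}$ multiplied by a cutoff equal to $1$ on $[-1,1]^\nu$.

Apply Lemma 1 to the resulting $F$, on a ball containing the graph of $Q$ over the cube. Let $Y\subset R^d$ be the section of $X_1$ on which the states dual to $q$ vanish. For $y$ in the cube, the first relation in (2.3) gives $h_Y(y,1)\le F(y,Q(y))$. Since $\nabla_qF(y,Q(y))=0$, the second relation gives a point of $Y$ at which equality holds.

Consequently, an affine image $K_v$ of $Y$ satisfies $h_{K_v}=h_K$ on an open cone $O_v$ containing $v$.

2\. *Gluing.* Choose a polyhedral cone $C_v=\{y\mid\langle\xi_i,y\rangle\le0\text{ for all }i\}$ with $v\in\operatorname{int}C_v$ and $C_v\setminus\{0\}\subset O_v$. Put $K_v'=K_v+R\sum_i[0,\xi_i]$. Its support function is
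$$h_{K_v}(y)+R\sum_i\langle\xi_i,y\rangle_+.$$
The sum vanishes on $C_v$ and is positive on the compact set $S^{d-1}\setminus O_v$. So for large $R$ we have $K_v'\supset K$, while $h_{K_v'}=h_K$ on $C_v$.

Finitely many cones $C_v$ cover $R^d$, and $K$ is the intersection of the corresponding sets $K_v'$. The closure properties of Section 1 complete the proof. □

## 5. Estimates for the dual problem

In this section $V$ is any compact convex semialgebraic set, for example a polytope, a ball or a bounded spectrahedron.

For positive integers $m,\kappa$, let $\mathcal G(m,\kappa)$ be the class of convex functions on $[0,1]^{\nu+m}$ such that:

- their absolute value and Lipschitz constant are at most $\kappa$;
- their epigraph is a Boolean combination of at most $\kappa$ polynomial inequalities of degree at most $\kappa$.

Let $\mathcal F(m,\kappa)$ consist of the functions $f$ on $[0,1]^\nu$ with $\|f\|_{C^2}\le\kappa$ that have the form

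$$f(y)=\min_{p\in[0,1]^m}F(y,p),\qquad F=\int_0^1g_t\,dt,\quad g_t\in\mathcal G(m,\kappa),\tag{5.1}$$

with $g_t$ measurable in $t$.

**Lemma 4.** *If $K\in\mathcal K^2$ is represented by (1.1), (1.2) with such a set $V$, then $y\mapsto h_K(y,1)$ belongs to some $\mathcal F(m,\kappa)$.*

P r o o f. By the Cauchy formula, $x(1)=\bar x+\int M(t)u(t)dt$ with $M$ bounded. Let $X'$ be the smallest face of $X_1$ containing $X_1\cap\Pi$. Then there is a point $\hat x\in\Pi\cap\operatorname{ri}X'$.

The face $X'$ is reached from $X_1$ by taking exposed faces at most $n$ times. Each such step restricts $u(t)$, for almost every $t$, to the maximizers of a linear function. Hence
$$h_{X'}(\psi)=\langle\psi,\bar x\rangle+\int_0^1h_{V(t)}(M^T(t)\psi)\,dt,$$
where $V(t)$ is measurable and is the intersection of $V$ with an affine subspace. By the Tarski–Seidenberg theorem [14], the integrands are semialgebraic with complexity bounded independently of $t$.

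The constraints are affine and are satisfied at $\hat x\in\operatorname{ri}X'$. Therefore Lagrange multipliers exist [15, Theorem 28.2], and for $w=(y,1)$
$$h_K(w)=\min_{p\ge0}\big[h_{X'}(P^Tw-A_1^Tp)+\langle a_1,p\rangle\big].$$

It remains to bound $p$. Let $\pi$ be the orthogonal projection onto the span of $X'-\hat x$. The expression in brackets equals
$$\langle w,P\hat x\rangle+h_{X'-\hat x}\big(\pi(P^Tw-A_1^Tp)\big)+\langle a_1-A_1\hat x,p\rangle.$$
The middle term is at least $c|\pi(P^Tw-A_1^Tp)|$, and the last term is nonnegative. So the vector $(\pi A_1^Tp,\langle a_1-A_1\hat x,p\rangle)$ is bounded at minimizers, uniformly for $y\in[0,1]^\nu$.

The expression depends on $p$ only through this vector. By Carathéodory's theorem for cones, the same vector is produced by some $p\ge0$ that uses only linearly independent generators. Such $p$ are uniformly bounded. Rescaling $p$ gives (5.1). □

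**Lemma 5.** *Let $\nu\ge2$. There are $C,\gamma>0$, depending on $\nu,m,\kappa$, with the following property. For all small $\delta$ with $1/\delta$ an integer, $\mathcal F(m,\kappa)$ is covered by at most $\exp\big(C\delta^{-\nu}\log(1/\delta)\big)$ balls of radius $C\delta^{1+\nu/2+\gamma}$ in the uniform norm.*

P r o o f. Put $J=\delta^{-\nu}$.

1\. *Sampling in time.* For $0<\theta<1$, the class $\mathcal G(m,\kappa)$ splits into at most $C\theta^{-C}$ parts of uniform diameter at most $\theta$. Indeed, a function of this class is determined to within $\theta$ by the trace of its epigraph on a grid of mesh $c\theta$. The trace is determined by the Boolean formula and by the signs of the polynomials at the grid points. These are signs of linear forms in a bounded number of coefficients, so the number of sign patterns is polynomial in $1/\theta$.

Take $\theta=\delta^{3\gamma}$, with $\gamma\in(0,\frac13)$ so small that there are at most $J$ parts. Let $f$ be given by (5.1). Split $[0,1]$ into at most $2J$ measurable sets $T_i$, of measures $\mu_i\le1/J$, such that
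$$\|g_t-g_{t'}\|_\infty\le\theta\qquad(t,t'\in T_i).$$
Discard the null sets, choose $t_i\in T_i$ independently and uniformly, and put $S=\sum\mu_ig_{t_i}$.

2\. *Localization.* Split $[0,1]^\nu$ into $J$ cubes $I_j$ of side $\delta$. Let $l_j$ be the tangent affine function of $f$ at the center of $I_j$. Since $f$ is convex, $0\le f-l_j\le C_0\delta^2$ on $I_j$. The set
$$\Omega_j=\{(y,p)\in I_j\times[0,1]^m\mid F(y,p)\le l_j(y)+(C_0+1)\delta^2\}$$
is a convex body containing all minimizers over $I_j$. On it, $0\le F-l_j\le(C_0+1)\delta^2$.

By John's theorem, in suitable affine coordinates $\Omega_j$ contains the unit ball and lies in the ball of radius $\nu+m$. In these coordinates fix a smooth probability density $\varrho$ supported in the open unit ball. Form the averaged Taylor polynomial, as in [16]:
$$\mathcal T_jg(z)=\int\big[g(z')+\langle\nabla g(z'),z-z'\rangle\big]\varrho(z')\,dz'.$$
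The operator $\mathcal T_j$ is linear and reproduces affine functions. For convex Lipschitz $g$, the function $\mathcal T_jg$ is an affine minorant of $g$, with no larger Lipschitz constant in the original coordinates. Integration by parts gives $\sup_{\Omega_j}|\mathcal T_jg|\le C\sup_{\Omega_j}|g|$, where $C$ depends only on $\nu+m$.

Put $\phi_t=g_t-\mathcal T_jg_t$. On $\Omega_j$ we then have

$$\phi_t\ge0,\qquad\int_0^1\phi_t\,dt=F-\mathcal T_jF\le C\delta^2,\qquad|\phi_t-\phi_{t'}|\le C\theta\quad(t,t'\in T_i).\tag{5.2}$$

3\. *The sampling error.* Consider the convex function $F_j=S+\mathcal T_j(F-S)$. For fixed $z\in\Omega_j$,
$$F_j(z)-F(z)=\sum_i\mu_i\big(\phi_{t_i}(z)-\mathbf E\phi_{t_i}(z)\big).$$
The terms are independent and bounded by $C\theta/J$. A nonnegative random variable whose range has length at most $C\theta$ has variance at most $C\theta$ times its mean. So, by (5.2), the variance of the sum is at most $C\theta\delta^2/J$.

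Apply Bernstein's inequality at the points of a $\delta^{2\nu}$-net in each $\Omega_j$. There are at most $\delta^{-C}$ such points in total, and the functions $F_j-F$ are uniformly Lipschitz. Hence some choice of the $t_i$ gives, for all $j$ at once,
$$\sup_{\Omega_j}|F_j-F|\le C\big(\delta^{1+\nu/2}\theta^{1/2}+\delta^\nu\theta\big)\log\frac1\delta+C\delta^{2\nu}\le\varepsilon,\qquad\varepsilon=\delta^{1+\nu/2+\gamma}.$$
The last inequality holds for small $\delta$ because $\nu\ge2$. For the same reason, $\varepsilon<\delta^2/2$.

4\. *Passing to the minimum.* Let $y\in I_j$, and let $p^*$ minimize $F(y,\cdot)$. Suppose $(y,p)\notin\Omega_j$. The segment from $p^*$ to $p$ contains a point $p'$ with $(y,p')\in\Omega_j$ and $F(y,p')\ge f(y)+\delta^2$. Then $F_j(y,p')>F_j(y,p^*)$, and convexity gives $F_j(y,p)>F_j(y,p^*)$.

So the minimum of $F_j(y,\cdot)$ is attained in $\Omega_j$, and
$$\Big|\min_{p\in[0,1]^m}F_j(y,p)-f(y)\Big|\le\varepsilon\qquad(y\in I_j).$$

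5\. *Counting.* The functions $F_j$ are determined by at most $2J$ weights $\mu_i$, at most $2J$ functions $g_{t_i}$, and $J$ affine functions with bounded coefficients. Specify each of these to accuracy $\varepsilon/J$, using step 1 for the $g_{t_i}$. This changes the minima by at most $C\varepsilon$ and leaves at most $\delta^{-CJ}$ possibilities. □

## 6. Bodies that cannot be represented

**Theorem 3.** *Let $d\ge3$ and $2\le s\le(d+1)/2$. Consider all problems (1.1), (1.2) with finitely many states, controls and terminal constraints, and with $u(t)$ confined to a compact convex semialgebraic set. The bodies in $\mathcal K^s$ represented by at least one of these problems form a meagre subset of $\mathcal K^s$. In particular, bodies with no such representation are dense in $\mathcal K^s$.*

P r o o f. By Lemma 4 and Baire's theorem, it suffices to prove that each set
$$\{K\in\mathcal K^s\mid h_K(\cdot,1)\in\mathcal F(m,\kappa)\}$$
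is nowhere dense. Suppose that one of them is dense in a ball of $\mathcal K^s$ with center $h$.

Split $[0,1]^\nu$ into $M^\nu$ equal cubes. Place in each a rescaled copy of a fixed smooth bump, of height $cM^{-s}$. Extend the bumps homogeneously from the hyperplane $\{(y,1)\}$, and by zero elsewhere. If $c$ is small, independently of $M$, then $h$ plus the sum of any subfamily of bumps lies in the ball.

By density, $\mathcal F(m,\kappa)$ contains $2^{M^\nu}$ functions at mutual uniform distances at least $cM^{-s}/2$.

Let $M$ be the integer part of $c'\delta^{-(1+\nu/2+\gamma)/s}$. For small $c'$, each ball of Lemma 5 contains at most one of these functions. Hence
$$M^\nu\le C\delta^{-\nu}\log(1/\delta).$$
But $s\le(d+1)/2=1+\nu/2$, so $M\ge\frac12c'\delta^{-1-\gamma/s}$. This is a contradiction as $\delta\to0$. □

## 7. Conclusion

For $d\ge3$, terminal linear programs with a bounded scalar control represent all positively curved $C^s$ bodies in $R^d$ when $s>(d+2)/2$. When $s>(d+3)/2$, a single resource constraint is enough. When $2\le s\le(d+1)/2$, a generic body has no representation, even with vector controls in an arbitrary compact convex semialgebraic set.

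For odd $d\ge3$ and an integer $k\ge2$, it follows that all bodies in $\mathcal K^k$ have such a representation if and only if $k\ge(d+3)/2$. In $R^3$, three derivatives suffice and two do not.

The range $(d+1)/2<s\le(d+2)/2$ is not settled here. For even $d$ it contains one integer, $d/2+1$. The coefficient $b(t)$ that we construct is only continuous, and we make no claim about the cost of computing with these representations.
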